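# Lower Bounds for Primal-Dual Parameter Estimation with Lumped Mixed Finite Elements

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a fixed state, the primal-dual functional of Chavent, Kunisch and Roberts is convex in the diffusion coefficient and the flux. We show that this property fails for their lumped mixed finite element discretization on an $N\times N$ square mesh, and that no change of variables restores it. The state is observed in every cell, the source may change sign, and the bounds on the coefficient are any two distinct positive rationals. Every compact semialgebraic set is homeomorphic to a set of exact solutions, and deciding whether data are attainable is complete for the existential theory of the reals. For fixed penalty and regularization parameters and polynomially bounded data, approximate minimization is NP-hard. It can be done in time $2^{O(N\log N)}$ but, under the exponential time hypothesis, not in time $2^{o(N)}$. Attainability remains NP-hard within any power of the mesh size of the data of one fixed, smooth, uniquely solvable problem.

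**Key-words:** parameter estimation, Fenchel duality, mixed finite elements, computational complexity, universality

## 1 Introduction

This paper concerns the cost of recovering the coefficient $a$, subject to bounds $\nu\le a\le\mu$, in a discretized version of

$$-\operatorname{div}(a\nabla u)=f\ \text{ in }\Omega=(0,1)^2,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

We consider the most favorable situation, in which the whole state $u$ is observed.

Let us recall why this case is regarded as easy. Once $u$ is known, (1.1) is linear in $a$, so the coefficients that fit the data form a convex set. Chavent, Kunisch and Roberts [6] retain this structure in a least squares method by penalizing the sum of the primal and dual energies. For fixed $u$, their functional is jointly convex in $a$ and the flux $q$ [6, Corollary 3.1]. Their Algorithm 4.2 begins by setting $u$ equal to the observation and minimizing over $(a,q)$.

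For computations they use mixed finite elements on squares with a diagonal mass matrix. This is the usual cell-centered five-point scheme with harmonic averages. It preserves Fenchel duality exactly, and one may ask whether it also preserves the convexity, or at least the tractability, of the continuous problem. We prove that it preserves neither, however close $\mu/\nu$ is to one. On an $N\times N$ mesh:

- the set of exact solutions can have the topology of any compact semialgebraic set, for suitable $N$;
- deciding whether this set is nonempty is as hard as solving general polynomial systems over the reals;
- under the exponential time hypothesis, the worst-case cost of approximate minimization with polynomially bounded data is exponential in $N$, up to a logarithm in the exponent;
- two uniquely solvable problems whose data differ by at most $2^{-2^{cN}}$ can have solutions a fixed distance apart in the maximum norm.

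These instances oscillate on the scale of the mesh. We therefore also construct hard instances of the attainability problem which converge to smooth problems.

Earlier work on distributed observations gives mainly positive results. We refer to [15] for an upwind scheme, to [13] for a variational method, to [12] for conforming elements and to [5] for stability estimates. With finitely many indirect measurements, local minima are observed numerically in [8], while [9] gives a globally convergent solver for a class of discretized problems with exact data. NP-hardness is known for abstract design problems in which the matrix is arbitrary and the state is unknown [3]. We know of no earlier hardness or universality theorem for a fixed discretization of (1.1) with the entire state given.

We borrow several ideas from computational geometry. Universality theorems of this type go back to Mnëv [14]. The replacement of multiplication by inversion, with variables in a small range, comes from [1, 2]. The use of sums to cross two wires appears in [7], and the folding problem of §5 is that of [10]. Our contribution is to realize such systems in the five-point scheme, where every cell imposes a conservation law and all weights must be differences of a single potential.

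All our constructions use the bounds on $a$, and their sources change sign. We make no claim for positive sources or for the exact mass matrix. The local theorems of [6], which concern the continuous problem, are not contradicted.

The discrete problem is described in §2 and the main construction in §3. The lower bounds are derived in §4. Data close to a smooth problem are treated in §5.

## 2 The discrete primal-dual formulation

We divide $\Omega$ into $N^2$ square cells of side $h=1/N$. As in [6, §5], the unknown is the vector $B=(b_K)$ of reciprocals $b_K=1/a_K$. Throughout, $\alpha=1/\mu$ and $\gamma=1/\nu$ are fixed rationals with $0<\alpha<\gamma$, and

$$C_h=[\alpha,\gamma]^{N^2},\qquad \delta=\gamma-\alpha .$$

Constants may depend on $\alpha$, $\gamma$ and on parameters declared to be fixed, but not on $N$.

Let $D$ be the divergence matrix, and let $G$ take differences across interior edges. The mass matrix $M$ is diagonal. Its entry is $(b_K+b_L)/2$ on the edge between $K$ and $L$, and $b_K/2$ on a boundary edge of $K$. The matrix $A(B)=DM^{-1}D^T$ is then given by

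$$(A(B)U)_K=\sum_{L\sim K}\frac{2\,(U_K-U_L)}{b_K+b_L}, \tag{2.1}$$

where the sum is over the four neighbors of $K$, and $U_L=b_L=0$ if $L$ lies outside $\Omega$. It is positive definite, and its row sums show that $\|A(B)\|\le 8/\alpha$. The entries of $M$ listed in [6, §6] differ from ours by a common factor $h$ and a factor $2$ on the boundary. Neither factor matters for the reductions below.

Given an observation $Z$, a source $F$, and parameters $\varepsilon>0$ and $\beta\ge0$, the problem solved in [6, §6] is

$$\begin{aligned}&\min\ \tfrac12|Z-U|^2+\tfrac\beta2|GB|^2+\tfrac1\varepsilon\Big(\tfrac12A(B)U\cdot U-F\cdot U+\tfrac12MQ\cdot Q\Big)\\&\text{over }(B,U,Q)\text{ with }B\in C_h,\ DQ=F.\end{aligned} \tag{$\mathcal P_{\varepsilon h}$}$$

The expression in parentheses is the total energy. We put

$$S(Z,F)=\{B\in C_h:\ A(B)Z=F\},$$

and call the data *attainable* if this set is not empty.

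**Proposition 2.1** *Fix $B\in C_h$, and put $A=A(B)$ and $R=AZ-F$. The minimum of the cost in $(\mathcal P_{\varepsilon h})$ over $(U,Q)$ is*

$$\tfrac12R\cdot(A^2+\varepsilon A)^{-1}R+\tfrac\beta2|GB|^2. \tag{2.2}$$

*In particular, for $\beta=0$ and attainable data, the set of minimizing coefficients is $S(Z,F)$.*

**Proof :** Let $W=A^{-1}F$. The optimal flux is $Q=M^{-1}D^TW$, and with this flux the total energy equals $\frac12A(U-W)\cdot(U-W)$. The optimal state is then $U=(A+\varepsilon I)^{-1}(F+\varepsilon Z)$. Substituting it and using $Z-W=A^{-1}R$ gives (2.2). ∎

**Remark 2.1** For conforming elements, or for the five-point scheme with arithmetic averages, the stiffness matrix is linear in the values $a_K$. With the whole discrete state given, the exact solutions then form a convex polytope, and attainability is decided by linear programming. The lower bounds below are therefore due to the harmonic average in (2.1).

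## 3 Realization of algebraic systems on the mesh

An *elementary system* in real unknowns $x_1,\dots,x_n$ is a list of relations of the forms

$$x_i=x_j+x_k,\qquad (1+x_i)(1-x_j)=1,\qquad x_i=c,\qquad x_i\ge0, \tag{3.1}$$

with rational constants $|c|\le1$. Indices may be repeated. The *size* $m$ of the system is $n$ plus the number of relations. The system holds *up to $\tau$* if each relation is violated by at most $\tau$.

We represent numbers by coefficient values as follows. The function $T(b)=(b+\gamma)/(b+\alpha)$ is strictly decreasing. Let $T_*=T(b_*)$ be the midpoint of $T([\alpha,\gamma])$, and set

$$\xi(b)=2\big(T(b)/T_*-1\big).$$

Then $\xi$ maps $[\alpha,\gamma]$ diffeomorphically onto an interval $[-\rho,\rho]$, with $\rho$ rational and $0<\rho<2$. Since $1/(b+\alpha)=(T-1)/\delta$ and $1/(b+\gamma)=(1-1/T)/\delta$, we have

$$\frac1{b+\alpha}-\frac1{b_*+\alpha}=\frac{T_*}{2\delta}\,\xi,\qquad \frac1{b+\gamma}-\frac1{b_*+\gamma}=\frac1{\delta T_*}\,\frac{\xi}{2+\xi}. \tag{3.2}$$

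An elementary system is *small* if all its real solutions satisfy $|x_i|\le\rho/2$ for every $i$.

**Proposition 3.1** *There is a constant $C$ with the following property. From a small elementary system of size $m$ and an integer $N\ge Cm$ one can compute, in time polynomial in $N$ and the length of the system, data $(Z,F)$ and cells $K_1,\dots,K_n$ such that:*

*i) the map $B\mapsto(\xi(b_{K_i}))_{i\le n}$ is a homeomorphism from $S(Z,F)$ onto the solution set of the system;*

*ii) if $B\in C_h$ and $|A(B)Z-F|_\infty\le\tau$, then the numbers $\xi(b_{K_i})$ satisfy the system up to $Cm^3\tau$;*

*iii) $Z$ is an integer vector, $|Z|_\infty+|F|_\infty\le Cm$, and the entries of $F$ have a common denominator depending only on $\alpha$, $\gamma$ and the set of constants $c$;*

*iv) changing one constant $c$ to $c'$ leaves $Z$ unchanged and changes $F$ by at most $Cm|c-c'|$ in the maximum norm.*

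**Proof :** We draw a planar circuit for the system, and then choose data which freeze the coefficient in all cells that carry no signal.

*Step 1: the layout.* Give the cell $(i,j)$ the new coordinates $(\frac{i+j}2,\frac{j-i}2)$. Cells with $i+j$ even become the points of $\mathbb Z^2$, which we call *nodes*. The other cells become the centers of the unit squares of $\mathbb Z^2$, which we call *faces*. Two cells are neighbors exactly when one is a face and the other is one of its corners. A unit segment between two nodes is a *link*.

List each relation $x_i=x_j+x_k$ twice. Going through the list, assign to the successive occurrences of unknowns the abscissae $10,20,\dots,10p$, where $p\le6m$. We draw the following lines.

For each unknown $x_i$, a horizontal *bus* runs from $(9,10i)$ to $(10p+1,10i)$. Its left end is the cell $K_i$. For an occurrence of $x_i$ with abscissa $X$, a vertical *tap* descends from $(X,10i+1)$. It meets bus $i$ in a *junction* and each lower bus in a *crossing*.

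For a relation whose first tap has abscissa $X$, the taps end as follows.

- For $x_i=x_j+x_k$, the outer taps end at height $-1$ and the middle tap at height $0$. A line from $(X-1,0)$ to $(X+21,0)$ meets the outer taps in junctions and the middle tap in a *tee*.
- For $(1+x_i)(1-x_j)=1$, both taps end at height $-1$. A line from $(X-1,0)$ to $(X+11,0)$ meets them in junctions. The link from $(X+5,0)$ to $(X+6,0)$ and the two faces beside it are called *special*.
- For $x_i=c$ or $x_i\ge0$, the tap ends at $(X,0)$. Its last link is called *terminal*.

A node is *free* if it lies on a line and is neither a junction nor the lower end of the tap of a relation $x_i=c$. All other nodes are *fixed*. A face is *active* if one of its sides belongs to a line, with one exception: at each tee the upper right and lower left faces are not active.

After a translation, a mesh with $N\ge Cm$ contains all nodes and faces within distance $5$ of the lines.

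*Step 2: the circuit equations.* Attach an unknown $\xi_v\in[-\rho,\rho]$ to each free node. For a face $P$, let $\sigma_P$ be the sum of $\xi_v$ over its free corners. We impose

$$\begin{aligned}\sigma_P&=c_P&&\text{on each active face that is not special},\\ \xi_v+\xi_{v'}+\xi_v\xi_{v'}&=0&&\text{on each special link }vv'.\end{aligned} \tag{3.3}$$

Here $c_P=0$, except on the two faces beside a terminal link. There $c_P=-c$ for a relation $x_i=c$, and $c_P=-\rho$ for a relation $x_i\ge0$.

Call a link of a line *plain* if it is not special, not terminal, and does not end at a meeting point of two lines. Both faces beside a plain link $vv'$ give $\xi_v+\xi_{v'}=0$. At a meeting point, write $\xi_0$ for the value at the point and use arrows for the four adjacent nodes. Then (3.3) is equivalent to

$$\begin{array}{ll}\text{at a crossing:}&\xi_\leftarrow=\xi_\rightarrow,\quad \xi_\uparrow=\xi_\downarrow,\quad \xi_0=-\xi_\rightarrow-\xi_\uparrow;\\ \text{at a junction:}&\xi_\leftarrow=\xi_\rightarrow=-\xi_\uparrow=-\xi_\downarrow;\\ \text{at a tee:}&\xi_\rightarrow=\xi_\leftarrow+\xi_\uparrow,\quad \xi_0=-\xi_\rightarrow.\end{array}$$

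Put $x_i=\xi_{K_i}$. Bus $i$ then carries $x_i$ at odd abscissae, and its taps carry $-x_i$ at odd heights. A line at height $0$ carries $x_i$ at odd abscissae, from its junction with such a tap as far as the tee or special link.

Consequently a tee imposes $x_k=x_i-x_j$. A special link has end values $x_i$ and $-x_j$, and imposes $(1+x_i)(1-x_j)=1$. A terminal link either imposes $x_i=c$, or gives its last node the value $x_i-\rho$, which forces $x_i\ge0$.

Thus each solution of (3.3) yields a solution $x$ of the system and is determined by $x$. Every $\xi_v$ is of the form $\pm x_i$, $x_j-x_i$ or $x_i-\rho$, the last only with $x_i\ge0$. Since the system is small, each of its solutions conversely gives values in $[-\rho,\rho]$. Finally, each signal travels along $O(m)$ links. Hence if (3.3) holds up to $\tau'$, the system holds up to $Cm\tau'$.

*Step 3: the weights.* We claim that there are integers $\lambda_P$, indexed by the active faces that are not special, such that

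$$1\le|\lambda_P|\le6m+1,\qquad \sum_P\lambda_P\sigma_P=0\ \text{ as a linear form in }(\xi_v). \tag{3.4}$$

Apart from the faces at tees, these faces fall into disjoint groups: the pairs beside plain or terminal links, and the quadruples around crossings and junctions. In each group the alternating sum of the forms $\sigma_P$ vanishes. Let $\lambda'_P=\pm1$ be these signs, and let $\lambda'_P=0$ at tees.

At a tee, the difference of the two forms is $\xi_\leftarrow+\xi_\uparrow-\xi_\rightarrow$. The second copy of the same relation gives $\xi'_\leftarrow+\xi'_\uparrow-\xi'_\rightarrow$. Each of the three nodes is joined to its primed counterpart by a simple route along the lines, through the appropriate bus.

Telescoping along this route writes the difference of the two values as a combination of forms $\sigma_P$ with coefficients $0,\pm1$. It uses one face for each plain link, two for each crossing, and one or two for each junction. We obtain a vanishing combination with coefficients $\pm1$ on the four faces of the two tees, $0$ at other tees, and modulus at most $3$ elsewhere.

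Let $\lambda''$ be the sum of these combinations over all relations $x_i=x_j+x_k$. Then $\lambda=(3m+1)\lambda'+\lambda''$ satisfies (3.4).

We give the two faces of each special link the weights $+1$ and $-1$, and all inactive faces the weight $0$.

*Step 4: the data.* Let $\Lambda=6m+2$, and define $Z$ and a reference coefficient $B^\circ$ by the following table.

| cell | $Z$ | $b^\circ$ |
|---|---|---|
| free node | $0$ | $b_*$ |
| fixed node | $\Lambda$ | $\alpha$ |
| special face $P$ | $\lambda_P$ | $\gamma$ |
| other face $P$ | $\lambda_P$ | $\alpha$ |

Let $F$ be $A(B^\circ)Z$, with $T_*\lambda_Pc_P/\delta$ added at each face $P$ beside a terminal link. Assertions iii) and iv) are then immediate.

Suppose that $B$ agrees with $B^\circ$ except at free nodes, and put $\xi_v=\xi(b_v)$ and $R=A(B)Z-F$. At a fixed node, $R$ vanishes, because all its neighbors are faces. At a free node $v$,

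$$(A(B)Z)_v=-\frac2{b_v+\alpha}\sum_{P\sim v\text{ not special}}\lambda_P-\frac2{b_v+\gamma}\sum_{P\sim v\text{ special}}\lambda_P=0$$

for every $b_v$, by Step 3. So $R_v=0$ as well. At the faces, (3.2) gives

$$R_P=\frac{T_*\lambda_P}{\delta}(\sigma_P-c_P)\qquad\text{or}\qquad R_P=\frac{4\lambda_P}{\delta T_*}\,\frac{\xi_v+\xi_{v'}+\xi_v\xi_{v'}}{(2+\xi_v)(2+\xi_{v'})}, \tag{3.5}$$

the second formula holding for special faces. For such $B$, therefore, $R=0$ is equivalent to (3.3).

*Step 5: all other cells are frozen.* Now let $B\in C_h$ be arbitrary, with $|R|_\infty\le\tau$. Call a fixed node a *pin* if it is not a corner of a special face. At a pin $K$,

$$R_K=\sum_{L\sim K}2(\Lambda-Z_L)\Big(\frac1{b_K+b_L}-\frac1{\alpha+b_L^\circ}\Big),$$

where $b_L^\circ=\alpha$ for cells in the mesh and $b^\circ_L=0$ outside. Here $\Lambda-Z_L\ge1$, and every bracket is nonpositive because $b\ge\alpha$. So each bracket is at least $-\tau/2$. It follows that $b-\alpha\le C\tau$ at $K$ and at its neighbors.

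Every face that is not special has a pin as a corner. This is clear far from the lines. Near them, take the corner with two odd coordinates, which lies on no line. It is a pin unless it is a point $(X+5,\pm1)$ next to a special link. In that case the face has one of the pins $(X+4,\pm1)$, $(X+5,\pm2)$ as a corner.

The fixed nodes that are not pins are the points $(X+5,\pm1)$ and $(X+6,\pm1)$ next to special links. They are corners of the faces centered at $(X+\frac{11}2,\pm\frac32)$. These faces have $Z=0$ and four fixed corners, so the same sign argument gives $b-\alpha\le C\tau$ at their corners.

In the equation at $(X+5,\pm1)$, all coefficients are now controlled except that of the special face. The differences of $Z$ in this equation lie between $1$ and $2\Lambda$. Hence $|b-\gamma|\le C\Lambda\tau$ on special faces.

We have shown that $|b_K-b_K^\circ|\le C\Lambda\tau$ except at free nodes. Replacing these values by $b_K^\circ$ changes $R$ by at most $C\Lambda^2\tau$. By (3.5) and $|\lambda_P|\ge1$, equations (3.3) hold up to $C\Lambda^2\tau$, and Step 2 gives ii).

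For $\tau=0$, Steps 2 and 4 show that the map in i) is a bijection. It is continuous on a compact set, and so is a homeomorphism. ∎

## 4 Solution sets, complexity and stability

We first pass from elementary systems to quadratic ones. Let $p_1,\dots,p_r$ be integer polynomials of degree at most two in $t_1,\dots,t_n$. Suppose that in each of them the moduli of the coefficients sum to at most $\ell$, and put

$$V=\{t\in[0,1]^n:\ p_1(t)=\dots=p_r(t)=0\}.$$

**Proposition 4.1** *There are positive rationals $\eta$ and $\tau_0$, depending only on $\ell$ and $\rho$, and a small elementary system of size $O(n+\ell r)$ whose only constants are $0$ and $\eta$, such that:*

*i) $x\mapsto t=(x_1,\dots,x_n)/\eta$ is a homeomorphism from its solution set onto $V$;*

*ii) if all unknowns lie in $[-\rho,\rho]$ and satisfy the system up to $\tau_0$, then $|p_j(t)|\le1/100$ for every $j$.*

*For fixed $\ell$ the system is computable in polynomial time.*

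**Proof :** Introduce an unknown equal to $0$ and an unknown $x_0=\eta$. The first relation in (3.1) then defines sums, differences, negatives and halves. Impose $x_i\ge0$ and $x_0-x_i\ge0$ for $1\le i\le n$.

The second relation in (3.1) defines $\varphi(y)=y/(1+y)$ and its inverse. Since

$$\varphi(y)+\varphi(-y)=2\varphi(-y^2)\qquad(|y|<1),$$

a square can be computed with a bounded number of relations.

For each $j$, the expression $\eta^2p_j(t)$ is a quadratic form in $x_0,\dots,x_n$ with the same coefficients as $p_j$. The identity $2xy=(x+y)^2-x^2-y^2$ writes $2\eta^2p_j(t)$ as a signed sum of at most $3\ell$ squares. We compute this sum with new unknowns and set it equal to zero.

Each new unknown is a uniquely determined continuous function of $t\in[0,1]^n$. For fixed $\ell$, these functions tend to zero uniformly with $\eta$. Thus the system is small for a suitable $\eta$, and i) holds.

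The relations used for one polynomial, together with the constants and the bounds on its variables, form one of finitely many systems up to renaming. Each of them implies $p_j(t)=0$. Assertion ii) follows by compactness. ∎

In what follows we apply Proposition 3.1 to this system and multiply $(Z,F)$ by the common denominator of $F$. This does not change $S(Z,F)$. We obtain integer data with $S(Z,F)$ homeomorphic to $V$. For fixed $\ell$ we may take $N$ proportional to $n+r$, and the entries of the data are $O(N)$.

**Theorem 4.1** *Every compact semialgebraic set is homeomorphic to $S(Z,F)$ for some $N$ and some integer vectors $Z$ and $F$.*

**Proof :** A compact semialgebraic set is homeomorphic to a finite simplicial complex [4, Theorem 9.2.1]. A complex with $n$ vertices is realized in $[0,1]^n$ by the equation $\sum t_i=1$, together with $\prod_{i\in I}t_i=0$ for each set $I$ of vertices which is not a simplex. Introducing the partial products as further variables in $[0,1]$ makes these equations quadratic. ∎

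**Remark 4.1** For $U=Z$, the zero set of the total energy in the variables $(B,Q)$ is homeomorphic to $S(Z,F)$. It may be disconnected, or a torus. Hence no homeomorphic change of these variables, even one depending on the data, gives a discrete version of the convexity in $(a,q)$ of [6, Corollary 3.1].

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of systems of integer polynomial equations and inequalities. It contains NP. By [1], the following problem is $\exists\mathbb R$-complete: decide whether a list of equations of the forms $y_i=1$, $y_i+y_j=y_k$ and $y_iy_j=1$ has a solution in $[\frac12,2]^n$.

**Theorem 4.2** *Deciding whether $(Z,F)$ is attainable is $\exists\mathbb R$-complete, even for integer data with entries $O(N)$.*

**Proof :** The conditions $B\in C_h$, $MQ=D^TZ$ and $DQ=F$ are polynomial in $(B,Q)$, so the problem belongs to $\exists\mathbb R$. For hardness, substitute $y_i=(1+3t_i)/2$ in the problem of [1] and clear denominators. This gives a quadratic system on $[0,1]^n$ with bounded $\ell$. ∎

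We turn to approximate minimization. The exponential time hypothesis (ETH) implies that 3-SAT with $n$ variables and $r$ clauses cannot be decided in time $2^{o(n+r)}$ [11].

**Theorem 4.3** *Fix rationals $\varepsilon>0$ and $\beta\ge0$, and an integer $k\ge1$. For integer data with entries $O(N^{k+5})$, it is NP-hard to distinguish between the following cases:*

*a) the data are attainable, and $\min(\mathcal P_{\varepsilon h})\le\beta\delta^2N^2$;*

*b) $\min(\mathcal P_{\varepsilon h})\ge N^k(1+\beta\delta^2N^2)$.*

*Under ETH they cannot be distinguished in time $2^{o(N)}$. Both assertions remain true if $U=Z$ is held fixed and one minimizes only over $(B,Q)$.*

**Proof :** Given a 3-SAT formula, impose $t_i^2=t_i$ for each Boolean variable. Write the literals of a clause as $l_1,l_2,l_3$, each of the form $t_i$ or $1-t_i$. With a new variable $t'$ for this clause, impose

$$t'=(1-l_1)(1-l_2),\qquad t'(1-l_3)=0.$$

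This is a quadratic system with bounded $\ell$, so $N=O(n+r)$. If the formula is satisfiable, the data are attainable.

Suppose that all these equations hold up to $1/100$. Then each $t_i$ is within $1/50$ of $0$ or $1$. If the rounded values violated a clause, we would have $t'\ge0.95$ and $t'(1-l_3)>0.9$, which is impossible. For an unsatisfiable formula, Propositions 3.1 ii) and 4.1 ii) therefore give

$$|A(B)Z-F|_\infty\ge cN^{-3}\qquad\text{for all }B\in C_h. \tag{4.1}$$

Now multiply $(Z,F)$ by a positive integer $s$. In the satisfiable case an exact solution, with $U=Z$, has cost $\frac\beta2|GB|^2\le\beta\delta^2N^2$. In the other case, (2.2), (4.1) and $\|A(B)\|\le8/\alpha$ bound the cost from below by $c's^2N^{-6}$. Fixing $U=Z$ can only increase this minimum. The choice $s=CN^{k+4}$ gives b). ∎

The last assertion of the theorem concerns the first step of Algorithm 4.2 of [6], which in the continuous setting is a convex problem. The next result shows that the exponent in the lower bound is optimal up to a logarithm.

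**Proposition 4.2** *Fix $\varepsilon$, $\beta$ and $k$ as above. For integer data bounded by a fixed power of $N$, the minimum of $(\mathcal P_{\varepsilon h})$ can be computed to within $N^{-k}$ in time $2^{O(N\log N)}$.*

**Proof :** Summing $F$ along rows gives a flux $Q^0$ with $DQ^0=F$. Every admissible flux is $Q^0$ plus the discrete curl of a function $\psi$ on the mesh vertices, which we normalize to vanish at one corner. At a minimizer, $|U|\le|Z|+|F|/\varepsilon$ and $MQ\cdot Q\le MQ^0\cdot Q^0$. So $(B,U,\psi)$ lies in an explicit box of polynomial size, on which the cost has a polynomial Lipschitz constant.

It is therefore enough to let each scalar unknown take $N^{O(1)}$ values. Group the unknowns by rows. Each group has $N^{O(N)}$ states, and each term of the cost involves at most two consecutive groups. Dynamic programming over the rows gives the result. ∎

**Remark 4.2** Multiplying the data by $s$ is equivalent to dividing $\beta$ by $s^2$. For data of unit size, Theorem 4.3 thus concerns a regularization parameter that is a power of $h$. It says nothing about a fixed $\beta>0$ with data converging as $h\to0$.

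Finally, uniqueness does not bring useful stability.

**Theorem 4.4** *There is $c>0$ such that for all large $N$ there exist integer data $(Z,F)$, with entries $O(N)$, and a rational source $F'$ for which*

$$S(Z,F)=\{B\},\quad S(Z,F')=\{B'\},\quad |F-F'|_\infty\le2^{-2^{cN}},\quad |B-B'|_\infty\ge c.$$

**Proof :** Let $n$ be a small multiple of $N$, and consider

$$t_1^2=t_1,\qquad 2t_2=t_1,\qquad t_{j+1}=t_j^2\quad(2\le j<n).$$

There are two solutions. One is $t=0$, and the other has $t_1=1$ and $t_n=2^{-2^{n-2}}$. To the system of Proposition 4.1, add either $x_n=0$ or $x_n=\eta\,2^{-2^{n-2}}$. Each choice leaves exactly one solution, and the two values of $x_1$ differ by $\eta$. Apply Proposition 3.1 i), iii) and iv), and multiply both sets of data by the common denominator of $F$. ∎

## 5 Data close to a smooth problem

We now show that attainability is hard even arbitrarily near a smooth problem with a unique solution. After scaling $B$ and $F$, we may suppose that $\alpha=1-\theta$ and $\gamma=1+\theta$, with $0<\theta<1$.

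Let $\zeta$ be the usual smooth nondecreasing step built from $e^{-1/t}$, with $\zeta=0$ for $y\le1/8$ and $\zeta=1$ exactly for $y\ge1/4$. Put $\chi(y)=4y+(1-4y)\zeta(y)$ on $[0,\frac12]$, and $\chi(1-y)=\chi(y)$. Then $\chi'>0$ on $[0,\frac14)$ and $\chi=1$ on $[\frac14,\frac34]$. We consider

$$u(x,y)=\chi(y)\sin2\pi x,\qquad f=-\Delta u. \tag{5.1}$$

**Proposition 5.1** *For the functions (5.1), the only $a\in L^\infty(\Omega)$ satisfying (1.1) is $a=1$.*

**Proof :** The difference $g=a-1$ satisfies $\operatorname{div}(g\nabla u)=0$. Let $v$ be a test function supported in $\{u>0\}$, and let $v_t$, $t\ge0$, be its transport by the flow of $\nabla u$. Since $u$ increases along the flow, $v_t$ remains compactly supported in $\{u>0\}$, and

$$\frac d{dt}\int gv_t=-\int g\,\nabla u\cdot\nabla v_t=0.$$

The only critical points in $\{u>0\}$ form the segment $\{u=1\}$. So the supports of $v_t$ approach this segment, and their area tends to zero. As $v_t$ is uniformly bounded, $\int gv=0$. The region $\{u<0\}$ is treated with the reversed flow. ∎

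Let $Z^0$ be the vector of values of $u$ at the cell centers, and let $F^0=A(\mathbf 1)Z^0$. The odd reflections of $u$ across the sides of $\Omega$ are smooth, so $F^0$ equals $h^2f+O(h^4)$ in every cell.

We use the *ruler folding problem*. Given positive integers $\ell_1,\dots,\ell_m\le L$ in binary, one must decide whether there are signs $e_j$ such that all the sums $\sum_{i\le j}e_i\ell_i$, $0\le j\le m$, lie in an interval of length $L$. This problem is NP-complete [10].

**Theorem 5.1** *Fix an integer $k\ge2$, and consider rational data, written in binary, which satisfy*

$$|Z-Z^0|_\infty\le h^k,\qquad |F-F^0|_\infty\le h^k. \tag{5.2}$$

*i) Deciding whether such data are attainable is NP-hard.*

*ii) For every multiple $N$ of $16$, there are such data with $2^{N/16}$ exact solutions lying in distinct connected components of $S(Z,F)$. Each of these solutions satisfies $|b_K-1|\ge\theta/4$ on a set of area at least $1/32$.*

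**Proof :** Let $N$ be a multiple of $16$, let $m\le N/8$, and let $\sigma_1,\dots,\sigma_m\in(0,2\theta)$ be rational. We construct data whose solutions are the foldings of a ruler with these lengths.

*Step 1: the data.* Number the columns between $x=1/4$ and $x=3/4$ by $1,\dots,N/2$. Number the rows above $y=1/2$ by $0,1,\dots$. Let $\Sigma$ be the set of cells in these columns and in rows $0,\dots,m$.

The vector $Z^0$ has no jump across the boundary of $\Sigma$, nor between two rows of $\Sigma$. Along each row of $\Sigma$ it drops at every step by at least $\cos\pi h-\cos3\pi h\ge16h^2$. Round $Z^0$ to a rational vector, within $h^k/100$, keeping these equalities. Let $d_j>0$ be its drop in $\Sigma$ from column $3j$ to column $3j+1$.

For a rational $0<\kappa<\min(\frac12,1-\theta)$, put

$$s_j=\kappa+\tfrac12\sigma_j(1-\kappa^2),\qquad q_j=\frac{\kappa d_j}{s_j},\qquad w_j=q_j\,\frac{1-s_j^2}{1-\kappa^2}.$$

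Then $\kappa<s_j<1$ and $0<w_j<q_j\le12\kappa/\sigma_j$. We take $\kappa$ so small that $q_j\le h^k/100$ for all $j$.

To obtain $Z$, subtract $w_j$ in columns $3j$ and $3j+1$, in row $j$ and all rows above it, for $j=1,\dots,m$. Rows $j-1$ and $j$ now differ across exactly two edges, which we call the *rungs* of index $j$. Let $Q^\circ$ be the flux of $Z$ for $B=\mathbf 1$, except that on both rungs of index $j$ it equals $q_j$, directed upward. Put $F=DQ^\circ$. Then (5.2) holds, and $Z$ still decreases strictly along the rows of $\Sigma$.

*Step 2: the solutions.* Join two neighboring cells of $\Sigma$ when their values of $Z$ differ. The resulting graph consists of $m+1$ paths joined by the rungs. Its only cycles are $m$ disjoint squares, the $j$th lying in columns $3j,3j+1$ and rows $j-1,j$.

If $B\in S(Z,F)$, its flux differs from $Q^\circ$ on this graph by a circulation, that is, by a clockwise current $\psi_j$ around each square. The resistance $r=(b_K+b_L)/2$ of an edge is the drop of $Z$ divided by the flux. Hence $r=1$ on all edges of the graph outside the squares. On a square, omitting the index $j$,

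$$r_{\rm top}=\frac d{d+\psi},\quad r_{\rm bottom}=\frac d{d-\psi},\quad r_{\rm left}=\frac w{q+\psi},\quad r_{\rm right}=\frac w{q-\psi}.$$

These four resistances come from cell values if and only if $r_{\rm top}+r_{\rm bottom}=r_{\rm left}+r_{\rm right}$. This condition reads

$$\psi^2(d^2-wq)=d^2q(q-w).$$

By our choice of $q$ and $w$, it holds for $\psi^2=\kappa^2d^2$. The right side is not zero, so there is no other value of $\psi^2$. Thus $\psi=e\kappa d$ with $e=\pm1$, and

$$(r_{\rm top},r_{\rm bottom},r_{\rm left},r_{\rm right})=\frac{(1-e\kappa,\ 1+e\kappa,\ 1-es,\ 1+es)}{1-\kappa^2}. \tag{5.3}$$

The coefficient in the upper right cell of the square exceeds that in the lower left cell by $2(r_{\rm right}-r_{\rm bottom})=e\sigma$. Across an edge with $r=1$, the quantity $b-1$ changes sign. Let $t_j$ be the value of $b-1$ in column $3j+1$ of row $j$. It follows that

$$t_j=t_{j-1}+e_j\sigma_j,\qquad 1\le j\le m. \tag{5.4}$$

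Conversely, any $t_0$ and any signs $e_j$ determine values $b_K$ on $\Sigma$ with these resistances. We set $b_K=1$ elsewhere. The top and bottom resistances in (5.3) are within $2\kappa$ of $1$, so throughout row $j$ of $\Sigma$ the modulus $|b_K-1|$ is within $4\kappa$ of $|t_j|$.

We conclude that every element of $S(Z,F)$ gives a sequence (5.4) with $\max|t_j|\le\theta$, and that every sequence (5.4) with $\max|t_j|\le\theta-4\kappa$ gives an element of $S(Z,F)$.

*Step 3: choice of the lengths.* For i), take $N=16m$ and $\sigma_j=4\theta\ell_j/(2L+1)$, and require $4\kappa\le\theta/(2L+1)$. All numbers can be chosen with polynomially many digits. A folding of length at most $L$, once centered, gives $\max|t_j|\le\theta-\theta/(2L+1)$, and hence a solution. Conversely, a solution gives a folding of length at most $L+\frac12$. This length is an integer, so it is at most $L$.

For ii), take $m=N/8$, $\sigma_j=\theta/2$ and $\kappa\le\theta/16$. Let $t_j=0$ for even $j$, and choose $t_j=\pm\theta/2$ freely for the $N/16$ odd values of $j$. Distinct choices have distinct signs $(e_j)$. These signs are continuous functions on $S(Z,F)$, so the solutions lie in distinct components. The odd rows of $\Sigma$ have total area $1/32$, and $|b_K-1|\ge\theta/4$ there. ∎

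The state (5.1) has two segments of critical points. If a larger perturbation is allowed, one critical point is enough, and the whole construction of §3 can be placed near it.

**Theorem 5.2** *Fix $0<\omega\le1$ and polynomials $u\ne0$ and $\bar b$ with rational coefficients, such that $u=0$ on $\partial\Omega$ and $\alpha\le\bar b\le\gamma$ in $\Omega$. Let $\bar Z$ and $\bar B$ be their values at the cell centers, and let $\bar F=A(\bar B)\bar Z$. Attainability remains $\exists\mathbb R$-hard for rational data with*

$$|Z-\bar Z|_\infty\le h^{2-\omega},\qquad \sum_K|F_K-\bar F_K|\le h^{2-\omega}.$$

**Proof :** Take an instance from the proof of Theorem 4.2 on an $n\times n$ mesh, with $n$ large, and let $N=n^{\lceil3/\omega\rceil}$. Let $x_*$ be a cell center at which $|\bar Z|$ is largest. It stays away from $\partial\Omega$, and $|\nabla u(x_*)|\le Ch$.

Place the instance in a block of cells centered at $x_*$. Extend its observation by zero to a vector $Z'$, and define $F'$ as in Step 4 of Proposition 3.1, with $b^\circ=\alpha$ outside the block. The pins at the border of the block now also freeze their outer neighbors. No other outside coefficient enters an equation with a nonzero weight. So $(Z',F')$ is attainable exactly when the original instance is.

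Put $r=2nh$. Let $\phi$ be a fixed compactly supported $C^2$ function, piecewise polynomial with rational coefficients and equal to $1$ on $[-1,1]^2$. Let $\tilde Z$ be the vector of cell center values of

$$\tilde u=u-\phi\Big(\frac{\cdot-x_*}r\Big)\big(u-u(x_*)\big).$$

The difference $\tilde u-u$ is $O(r^2)$, has bounded first and second derivatives, and is supported on $O(n^2)$ cells. Hence $A(\bar B)(\tilde Z-\bar Z)$ has $O(n^2)$ nonzero entries, each $O(h^2)$. Set

$$Z=\tilde Z+h^4Z',\qquad F=A(\bar B)\tilde Z+h^4F'.$$

Both perturbations in the statement are $O(n^2h^2)$, which is at most $h^{2-\omega}$ for large $n$.

Since $\tilde Z$ is constant on a neighborhood of the block, the equation $A(B)Z=F$ splits into two systems with disjoint unknowns. One is solved by $\bar B$, and the other is $A(B)Z'=F'$. ∎

In summary, exact discrete duality does not carry the convexity of the continuous primal-dual formulation over to the lumped mixed scheme. Unless P = NP, no splitting method, and no other method, minimizes $(\mathcal P_{\varepsilon h})$ approximately in polynomial time for all data. A global guarantee of this kind would have to restrict the data, rely on stronger regularization, or use another discretization. We do not know whether positivity of the source is a sufficient restriction.
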